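\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\CIM}{CIM}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Pat}{Pat}
\DeclareMathOperator{\mld}{mld}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\diag}{diag}

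\begin{document}

\title[ML Degrees of Characteristic Imset Ideals]{Maximum Likelihood Degrees of Characteristic Imset Ideals: Trees, Cycles, and Degree One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The characteristic imset ideal of a graph defines a log-linear model on the Markov equivalence classes of directed acyclic graphs with that skeleton. We study the maximum likelihood (ML) degree of this model and give a combinatorial formula for it when the graph is a tree. If the vertices of degree at least three induce a nonempty subtree, then the ML degree is itself a number of Markov equivalence classes, namely those on the subdivision of that subtree. For the cycle on $n\geq 4$ vertices the ML degree is $\lfloor n^2/2\rfloor-n-1$, except that it is smaller by one when $n\equiv 1 \pmod 6$. Finally, we determine all graphs of ML degree one, both constructively and by forbidden induced subgraphs.
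\end{abstract}

\keywords{characteristic imset, maximum likelihood degree, Markov equivalence, quasi-independence}
\subjclass[2020]{62R01, 62H22, 14M25, 13P25}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\cg$ be a directed acyclic graph (DAG), and write $\pa_\cg(v)$ for the set of parents of a vertex $v$. The graphical model of $\cg$ consists of the densities that factor as $\prod_v f(x_v\mid x_{\pa_\cg(v)})$. DAGs with the same model are \emph{Markov equivalent}. Studen\'y, Hemmecke and Lindner \cite{SHL} encoded each Markov equivalence class by a 0/1-vector $c_\cg$, its \emph{characteristic imset}. The imsets of the DAGs with a given underlying undirected graph, or \emph{skeleton}, $G$ are the vertices of a polytope $\CIM_G$. We write $\Pat(G)$ for the set of Markov equivalence classes with skeleton $G$ and refer to its elements as \emph{patterns}.

Hollering, Johnson, Portakal and Solus \cite{HJPS} introduced the toric ideal $I_G$ of $\CIM_G$. To study its Gr\"obner bases they generalized the toric fiber product to an operation called \emph{quasi-independence gluing}. They showed that the ideal of a tree is an iterated gluing of zero ideals, and that the ideal of a cycle is a gluing of two path ideals. An inequality description of $\CIM_G$ for trees was later found in \cite{HJS}.

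The variety of $I_G$ is also a statistical model. Its positive points are the distributions on $\Pat(G)$ proportional to $\exp\langle\omega,c_\cg\rangle$ for a weight vector $\omega$. These arise by conditioning the structural Markov laws of Byrne and Dawid \cite{BD} on the skeleton. The algebraic difficulty of fitting such a model is measured by its \emph{maximum likelihood (ML) degree} \cite{CHKS}, which we denote by $\mld(G)$. The ML degree is multiplicative under codimension zero toric fiber products \cite[Theorem 5.5]{AKK}, so an ideal built from zero ideals by such products has ML degree one. We ask what happens for the ideals built by gluing in \cite{HJPS}.

For trees, the answer is again a count of Markov equivalence classes. A \emph{branch vertex} of a tree $T$ is a vertex of degree at least three. The \emph{branch tree} $K$ has the branch vertices as its vertices. It has an edge $e$ for each path of $T$ that joins two of them and passes through no third, and $L_e$ is the number of edges of this path. For $D\subseteq E(K)$, form a forest $K_D$ as follows: subdivide each edge outside $D$ once, and replace each edge in $D$ by two new leaves, one attached to each of its ends.

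\begin{theorem}
\label{thm:tree}
Let $T$ be a tree with at least one branch vertex, and let $K$ be its branch tree. Then
\[
\mld(T)=\sum_{D\subseteq E(K)}|\Pat(K_D)|\prod_{e\in D}(L_e-1).
\]
In particular, if the branch vertices induce a connected subgraph of $T$, then $\mld(T)$ is the number of Markov equivalence classes on the subdivision $K_\emptyset$ of $K$.
\end{theorem}

The remaining trees are paths, which have ML degree one. The ML degree of a tree grows at least exponentially with its number of branch vertices (Example~\ref{ex:caterpillar}). For cycles the growth is only quadratic, with a correction of period six.

\begin{theorem}
\label{thm:cycle}
For the cycle $C_n$ with $n\geq4$,
\[
\mld(C_n)=\begin{cases}\lfloor n^2/2\rfloor-n-2&\text{if } n\equiv 1\pmod 6,\\ \lfloor n^2/2\rfloor-n-1&\text{otherwise.}\end{cases}
\]
\end{theorem}

A model has ML degree one exactly when its maximum likelihood estimate is a rational function of the data. We decide this for every skeleton. A \emph{diamond} is the complete graph on four vertices with one edge removed. A \emph{leg} is a graph with a distinguished vertex $h$ of one of two kinds:
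\begin{enumerate}
\item a diamond in which $h$ has degree three;
\item a path $h=v_0,v_1,\dots,v_k$ with $k\geq 0$, together with a complete graph on at least two vertices that meets the path exactly in $v_k$.
\end{enumerate}
A \emph{decorated spider} is obtained from two or more legs by identifying their distinguished vertices.

\begin{theorem}[see Theorem~\ref{thm:oneFull}]
\label{thm:one}
A graph $G$ satisfies $\mld(G)=1$ if and only if each of its connected components is a complete graph, a complete graph with one edge removed, or a decorated spider.
\end{theorem}

The closest earlier result is that of Coons and Sullivant \cite{CS}, who proved that a two-way quasi-independence model has ML degree one if and only if its bipartite graph is doubly chordal. It applies when $I_G$ is itself a quasi-independence ideal, as happens for trees with two interior vertices \cite[Section 4]{HJPS}. Our proof of necessity in Theorem~\ref{thm:one} follows their strategy of locating faces of ML degree greater than one. Markov equivalence classes on trees were enumerated by Radhakrishnan, Solus and Uhler \cite{RSU}. Our main tool is Huh's formula for the ML degree as an Euler characteristic \cite{Huh}. It has been combined with fibration arguments for other toric models, for instance in \cite{CHKO,DLLPRW}.

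Section~\ref{sec:prelim} sets up coordinates on $\CIM_G$ and collects the facts we need about ML degrees and Euler characteristics. Trees are treated in Section~\ref{sec:trees} and cycles in Section~\ref{sec:cycles}. Section~\ref{sec:one} contains the classification and two open problems.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Characteristic Imsets and Colliders}
All graphs are finite and simple. We abbreviate small sets by words, so that $abx=\{a,b,x\}$. For a set $S$ of at least two vertices, $c_\cg(S)=1$ if some $v\in S$ satisfies $S\setminus\{v\}\subseteq\pa_\cg(v)$, and $c_\cg(S)=0$ otherwise. Two DAGs are Markov equivalent if and only if their characteristic imsets agree \cite{SHL}. An edge $v\to w$ is \emph{covered} if $\pa_\cg(w)=\pa_\cg(v)\cup\{v\}$. Reversing a covered edge produces a Markov equivalent DAG \cite{Chickering}.

\begin{definition}
A \emph{collider} of $G$ at the vertex $v$ is a pair $(v,P)$, where $P$ is a set of neighbors of $v$ that contains two nonadjacent vertices. A DAG $\cg$ with skeleton $G$ \emph{uses} $(v,P)$ if $\pa_\cg(v)=P$. Let $\Gamma_G$ be the directed graph whose nodes are the non-cliques of $G$, with an arc $P\to P\cup\{v\}$ for every collider $(v,P)$. Writing $e_S$ for the unit vector of a node $S$, we set
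\[
\partial(v,P)=e_{P\cup\{v\}}-e_P,\qquad s_\cg=\sum_{(v,P)\text{ used by }\cg}\partial(v,P).
\]
For a set $\cd$ of DAGs with skeleton $G$, the \emph{collider polynomial} of $\cd$ is the sum of the distinct monomials $\prod_{(v,P)\text{ used by }\cg}t_{v,P}$ with $\cg\in\cd$.
\end{definition}

Up to sign and translation, $s_\cg$ is Studen\'y's standard imset \cite{Studeny} restricted to the non-cliques. A \emph{directed cut} of $\Gamma_G$ is the set of arcs between a set of nodes and its complement, provided that they all point the same way. An isolated arc is an example.

\begin{lemma}
\label{lem:coordinates}
Consider DAGs with a fixed skeleton $G$.
\begin{enumerate}
\item The map $c_\cg\mapsto s_\cg$ is an affine isomorphism of point configurations.
\item If the arcs used by the DAGs in $\cd$ form a forest in $\Gamma_G$, then $\{s_\cg:\cg\in\cd\}$ is affinely isomorphic to the set of exponents of the collider polynomial of $\cd$.
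\item Let $X$ be a disjoint union of directed cuts. The DAGs using no arc of $X$ give the vertices of a face of $\CIM_G$. If all arcs of $X$ are colliders at the same vertex, then so do the DAGs using some arc of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
On cliques, $c_\cg$ is identically one. By acyclicity, at most one $v\in S$ has $S\setminus\{v\}\subseteq\pa_\cg(v)$. This condition says that $S$ is contained in $\pa_\cg(v)\cup\{v\}$ but not in $\pa_\cg(v)$. Hence $c_\cg(S)=\sum_{R\supseteq S}s_\cg(R)$ for every non-clique $S$. This system is unitriangular, which proves (1). Part (2) holds because the vectors $\partial(v,P)$ of a forest are linearly independent. For (3), the sum of the coordinates of $s_\cg$ on the head side of a directed cut counts the arcs of that cut used by $\cg$. So the number of used arcs of $X$ is linear in $s_\cg$. It is nonnegative, and in the second case it is at most one.
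\end{proof}

If two distinct arcs $(v,P)$ and $(v',P')$ share a node, then $v\neq v'$, and each of $v,v'$ is adjacent to all other vertices of that node. In particular, $v$ and $v'$ have two common neighbors. Thus all arcs of $\Gamma_T$ are isolated when $T$ is a tree.

\subsection{Maximum Likelihood Degrees of Toric Varieties}
Let $\ca\subset\zz^d$ be finite and put $Z_\ca=\sum_{\alpha\in\ca}t^\alpha$. Let $X_\ca$ be the projective toric variety parameterized by $z_\alpha=t^\alpha$. Its \emph{ML degree} $\mld(\ca)$ is the number of critical points of $\sum_\alpha n_\alpha\log(z_\alpha/z_+)$ on $X_\ca$ for generic data $(n_\alpha)$. Here $z_+=\sum_\alpha z_\alpha$, and points where $z_+\prod_\alpha z_\alpha$ vanishes are excluded. Affinely isomorphic configurations define the same variety. We put $\mld(G)=\mld(\{c_\cg:\cg\text{ has skeleton }G\})$.

For a constructible set $U\subseteq(\cc^*)^d$, write $\chi^{\pm}(U)=(-1)^d\chi(U)$. Huh \cite[Theorem 1]{Huh} proved that the ML degree of a smooth very affine variety $U$ is $(-1)^{\dim U}\chi(U)$. If the differences of the points of $\ca$ generate $\zz^d$, this gives
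\begin{equation}
\label{eq:huh}
\mld(\ca)=\chi^\pm\{t\in(\cc^*)^d:Z_\ca(t)\neq0\}.
\end{equation}
Under the same hypothesis, $\mld(\ca)$ is the number of solutions of the likelihood equations
\begin{equation}
\label{eq:likelihood}
\frac{t_i}{Z_\ca}\frac{\partial Z_\ca}{\partial t_i}=u_i,\qquad i=1,\dots,d,
\end{equation}
for generic $u\in\cc^d$. If the differences generate a sublattice of finite index, then the right side of \eqref{eq:huh} equals $\mld(\ca)$ times that index. If the index is infinite, it equals zero. So whenever the right side of \eqref{eq:huh} is one, we may conclude that $\mld(\ca)=1$.

Am\'endola, Oldekop and Wiesmann \cite[Theorem 6]{AOW} proved that $\mld(\ca\cap F)\leq\mld(\ca)$ for every face $F$ of the convex hull of $\ca$. The case $\mld(\ca)=1$, which suffices for our three theorems, is \cite[Theorem 3.2]{CS}.

\begin{lemma}
\label{lem:induced}
The number $\mld(G)$ is the product of the ML degrees of the components of $G$. If $H$ is an induced subgraph of $G$, then $\mld(H)\leq\mld(G)$.
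\end{lemma}

\begin{proof}
The configuration of a disjoint union is the product of the configurations, so the first claim follows from \eqref{eq:huh}. For the second we may assume $H=G-v$. The DAGs in which $v$ has no children all have the same coordinates $c_\cg(S)$ for $S\ni v$. Fixing these 0/1-coordinates defines a face of $\CIM_G$. The other coordinates of $c_\cg$ form $c_{\cg-v}$, and every DAG with skeleton $H$ extends to one in which $v$ has no children. Hence this face is isomorphic to $\CIM_H$.
\end{proof}

\subsection{Integration with Respect to the Euler Characteristic}
Let $f$ be a regular function on a constructible set $U\subseteq(\cc^*)^d$. The \emph{law} of $f$ on $U$ is the constructible function
\[
\cc\longrightarrow\zz,\qquad y\longmapsto\chi^\pm\{t\in U:f(t)=y\}.
\]
The \emph{mass} of a constructible function on $\cc$ is its integral with respect to $\chi$. Thus the indicator $\delta_c$ of a point and the constant $\one_\cc$ have mass one, while $\one_{\cc^*}=\one_\cc-\delta_0$ has mass zero.

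Pushforward of constructible functions is functorial \cite{MacPherson,Viro}, so laws can be manipulated like signed measures. The law of $f$ has mass $\chi^\pm(U)$. It can be computed by fixing some of the variables and integrating over them afterwards. For functions of disjoint sets of variables, the law of the sum is the convolution of the laws, where $\delta_c*\delta_{c'}=\delta_{c+c'}$ and $\delta_c*\one_\cc=\one_\cc*\one_\cc=\one_\cc$. Since $\chi(\cc^*)=0$, a subset $U'\times\cc^*$ on which $f$ does not depend on the last variable contributes nothing.

\begin{lemma}
\label{lem:linear}
Let $m_0,\dots,m_k\in\cc$ with $k\geq1$, and let $f=m_0+m_1t_1+\dots+m_kt_k$. The law of $f$ on $(\cc^*)^k$ is $\delta_{m_0}-\one_\cc$ if $m_1\cdots m_k\neq0$, and is zero otherwise. Hence $\chi^\pm\{f\neq0\}$ is one if $m_0m_1\cdots m_k\neq0$, and is zero otherwise.
\end{lemma}

\begin{proof}
The law of $m_it_i$ is $\delta_0-\one_\cc$ if $m_i\neq0$, and is zero otherwise. The function $\delta_0-\one_\cc$ is idempotent under convolution.
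\end{proof}

\begin{lemma}
\label{lem:path}
Let $L\geq1$, and let $\tau_0,\dots,\tau_{L-1}$ be linear forms in disjoint nonempty sets of variables, with all coefficients nonzero. Fix $y_{-1},y_0\in\cc^*$ and define $y_{j+1}=y_j+\tau_jy_{j-1}$. The law of $y_L$ on $\{y_{L-1}\neq0\}$ is
\[
\delta_{y_0}+(L-1)\delta_0-L\one_\cc .
\]
In particular, $\chi^\pm\{y_{L-1}y_L\neq0\}=1$.
\end{lemma}

\begin{proof}
The case $L=1$ is Lemma~\ref{lem:linear}. If the formula holds for $L$, then the law of $y_L$ on $\{y_{L-1}y_L\neq0\}$ is $\delta_{y_0}-L\one_{\cc^*}$, which has mass one. With the earlier variables fixed, $y_{L+1}$ has law $\delta_{y_L}-\one_\cc$ if $y_{L-1}\neq0$, and zero otherwise. Its law on $\{y_L\neq0\}$ is therefore $\delta_{y_0}-L\one_{\cc^*}-\one_\cc$, which is the formula for $L+1$.
\end{proof}

\section{Maximum Likelihood Degrees of Trees via Parting}
\label{sec:trees}

In this section we prove Theorem~\ref{thm:tree}. We first find a recursion for the collider polynomial $Z_T$ of all DAGs with skeleton $T$. Integrating it gives a recursion for the ML degree, which we then identify with a count of patterns.

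By Lemma~\ref{lem:coordinates}, the monomials of $Z_T$ correspond to the patterns of $T$. They include $1$ and every variable $t_{v,P}$: orient all edges away from $v$, and then reverse the edges between $v$ and $P$. Hence $\mld(T)=\chi^\pm\{Z_T\neq0\}$.

Fix a root $r$. For $v\neq r$, let $v^+$ be the neighbor of $v$ on the path to $r$, and call the other neighbors of $v$ \emph{lower}. All neighbors of $r$ are lower. Let $T_v$ consist of $v$, everything below $v$, and the edge $v-v^+$. This is one half of the \emph{parting} of $T$ at that edge \cite[Section 4]{HJPS}. Write $Z_{T_v}=A_v+B_v+C_v$, where the three terms collect the Markov equivalence classes in which, respectively, both orientations of $v-v^+$ occur, only $v\to v^+$ occurs, and only $v^+\to v$ occurs. Put
\[
\In_v=A_v+C_v,\qquad \Out_v=A_v+B_v.
\]

\begin{lemma}
\label{lem:recursion}
Let $w_1,\dots,w_k$ be the lower neighbors of $v$. For a collider $(v,P)$ set $M_P=\prod_{w_j\in P}\Out_{w_j}\prod_{w_j\notin P}\In_{w_j}$. If $v\neq r$, then
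\[
A_v=\prod_j\In_{w_j},\qquad
B_v=\sum_jB_{w_j}\prod_{l\neq j}\In_{w_l}+\sum_{P\not\ni v^+}t_{v,P}M_P,\qquad
C_v=\sum_{P\ni v^+}t_{v,P}M_P.
\]
If $A_r$ and $B_r$ are defined by the same formulas, summing over all $P$, then $Z_T=A_r+B_r$.
\end{lemma}

\begin{proof}
A pattern of $T_v$ is determined by the collider at $v$, if there is one, and by one pattern on each $T_{w_j}$. The collider $(v,P)$ prescribes the orientation of every edge at $v$, so these patterns contribute $t_{v,P}M_P$. If there is no collider at $v$, then $v$ has at most one parent, and at most one of the lower patterns can force $w_j\to v$. If none does, we may orient $v\to w_j$ for all $j$ and orient $v-v^+$ either way. If exactly one does, then $v\to v^+$ is forced. The same argument applies at the root.
\end{proof}

Let $a_v,i_v,o_v$ be the values of $A_v,\In_v,\Out_v$ when all variables equal one, and put $o_r=|\Pat(T)|$. Lemma~\ref{lem:recursion} gives
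\begin{equation}
\label{eq:count}
a_v=\prod_j i_{w_j},\qquad i_v=\prod_j(i_{w_j}+o_{w_j}),\qquad o_v=i_v-\sum_ja_{w_j}\prod_{l\neq j}i_{w_l}.
\end{equation}
At the root the first two formulas serve as definitions, and the third remains valid.

From now on $r$ is a branch vertex, so it is also a root for $K$. We attach polynomials in $q$ to the vertices and edges of $K$, starting from the bottom. For a vertex $v$, let $\Phi_v$ be the product of the $F_e$ over the edges $e$ directly below $v$, and set
\[
m_v=\Phi_v(1)-\Phi_v'(0),\qquad h_v=\Phi_v(1)-\Phi_v(0)+m_v.
\]
For the edge $e$ directly above $v$, set
\begin{equation}
\label{eq:F}
F_e=\Phi_v+m_vq+h_v\bigl(L_e+(L_e-1)q\bigr).
\end{equation}

\begin{proposition}
\label{prop:transfer}
With this notation, $\mld(T)=m_r$.
\end{proposition}

\begin{proof}
For a polynomial $F=\sum_kf_kq^k$ write $[F]=\sum_kf_k\delta_{-k}$, so that $[F]*[F^\circ]=[FF^\circ]$ for any two polynomials $F,F^\circ$. For each lower neighbor $w$ in $T$ of a branch vertex, let $\nu_w$ be the law of $B_w/\In_w$ on the subset $\{\In_w\Out_w\neq0\}$ of the torus of the variables of $T_w$. We claim:
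\begin{enumerate}
\item[(a)] if there is no branch vertex at or below $w$, then $\nu_w=\delta_0$;
\item[(b)] if the edge $w-w^+$ lies on the path of $e\in E(K)$, then $\nu_w\in[F_e]+\zz\one_\cc$.
\end{enumerate}
For a vertex $v$ of degree two with lower neighbor $v'$ and collider variable $t$, Lemma~\ref{lem:recursion} reads
\begin{equation}
\label{eq:degreeTwo}
B_v=B_{v'},\qquad \Out_v=\In_{v'}+B_{v'},\qquad \In_v=\In_{v'}+t\Out_{v'}.
\end{equation}
A leaf has $B=0$ and $\In=\Out=1$. So in case (a) we have $B_w=0$, and $\nu_w$ has mass one by Lemma~\ref{lem:path} with $y_{-1}=y_0=1$ (or trivially, if $w$ is a leaf). This proves (a). We prove (b) by induction, together with the proposition.

\emph{Step 1: a branch vertex.} Let $v$ be a branch vertex whose lower neighbors $w_1,\dots,w_k$ satisfy the claim. Since $v$ has degree at least three, each $\In_{w_j}$ and each $\Out_{w_j}$ is a factor of some $M_P$. Stratify the torus according to which of these $2k$ polynomials vanish. On a stratum where one of them vanishes, there is a variable $t_{v,P}$ on which none of the polynomials attached to $v$, or to vertices above $v$, depends. Such strata contribute nothing, so we restrict to the one where none vanishes. There $A_v\neq0$, and we put
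\[
x=\frac{B_v}{A_v}=\sum_j\frac{B_{w_j}}{\In_{w_j}}+\sum_{P\not\ni v^+}\frac{M_P}{A_v}\,t_{v,P}.
\]
The first sum has law $\nu=\nu_{w_1}*\dots*\nu_{w_k}=[\Phi_v]+\kappa\one_\cc$ for some integer $\kappa$. The mass of $\nu$ is $\Phi_v(1)+\kappa$. The second sum is nonempty, so Lemma~\ref{lem:linear} shows that $x$ has law
\[
\nu-(\Phi_v(1)+\kappa)\one_\cc=[\Phi_v]-\Phi_v(1)\one_\cc .
\]
This function has mass zero and takes the value $-m_v$ at $-1$. Hence the law of $x$ on $\{x\neq-1\}$ is
\[
\rho=[\Phi_v+m_vq]-\Phi_v(1)\one_\cc .
\]
Its mass is $m_v$, and the mass of its restriction to $\cc^*$ is $h_v$. If $v=r$, then $Z_T=A_r(1+x)$, and we obtain $\mld(T)=m_r$.

\emph{Step 2: the path above it.} Suppose $v\neq r$. Let $e$ be the edge of $K$ above $v$, write its path as $v=v_0,v_1,\dots,v_L$ with $L=L_e$, and let $w=v_{L-1}$. We may assume $\Out_v\neq0$, that is, $x\neq-1$. For $L=1$ this is part of the definition of $\nu_w$. For $L>1$ the variable at $v_1$ drops out of \eqref{eq:degreeTwo} where $\Out_v=0$.

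Fix all variables considered in Step 1. The remaining ones are the $t_{v,P}$ with $v^+\in P$ and the variables $\tau_1,\dots,\tau_{L-1}$ at $v_1,\dots,v_{L-1}$. Put $\tau_0=C_v/A_v$, and let
\[
y_{-1}=1,\qquad y_0=1+x,\qquad y_{j+1}=\In_{v_j}/A_v+x\quad(0\leq j<L).
\]
By \eqref{eq:degreeTwo} we have $\Out_{v_j}/A_v=y_j$ and $y_{j+1}=y_j+\tau_jy_{j-1}$. Lemma~\ref{lem:path} shows that $\In_w/A_v=y_L-x$ has law
\[
\delta_1+(L-1)\delta_{-x}-L\one_\cc
\]
on $\{\Out_w\neq0\}$. Restrict this function to $\cc^*$ and push it forward along $z\mapsto x/z$. We find that $B_w/\In_w$ has law $\delta_0$ if $x=0$, and law $\delta_x+(L-1)\delta_{-1}-L\one_{\cc^*}$ if $x\neq0$. Integrating against $\rho$ gives
\[
\nu_w=\rho+h_v\bigl((L-1)\delta_{-1}+L\delta_0-L\one_\cc\bigr)\in[F_e]+\zz\one_\cc .
\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We apply \eqref{eq:count} to the forests $K_D$. For a vertex $v$ of $K$, define $(\bar a_v,\bar\imath_v,\bar o_v)$ as a sum over the sets $D$ of edges of $K$ below $v$. The term of $D$ is the triple $(a,i,o)$ of $v$ in $K_D$, multiplied by $\prod_{e\in D}(L_e-1)$ and by the numbers of patterns of the components that $D$ cuts off. Thus $\bar o_r$ is the right side of the theorem.

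For an edge $e$ of $K$, define $(\bar a_e,\bar\imath_e,\bar o_e)$ in the same way, with two changes. We allow $e\in D$, and we take the triple of the new vertex, either a midpoint or a leaf, that $e$ places next to its upper end.

The formulas \eqref{eq:count} are multilinear in the triples of the lower neighbors. So they also express the barred triple of $v$ in terms of those of the edges directly below $v$. Now let $e$ be the edge directly above $v$, and put $\bar h=\bar\imath_v+\bar o_v-\bar a_v$. If $e\notin D$, then $v$ is the only lower neighbor of the midpoint, and \eqref{eq:count} gives the contribution $(\bar\imath_v,\bar\imath_v+\bar o_v,\bar h)$. If $e\in D$, then the upper new leaf has triple $(1,1,1)$, and the part cut off has weighted pattern count $\bar h$. Therefore
\begin{equation}
\label{eq:edge}
\bar a_e=\bar\imath_v+(L_e-1)\bar h,\qquad \bar\imath_e=\bar\imath_v+\bar o_v+(L_e-1)\bar h,\qquad \bar o_e=L_e\bar h.
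\end{equation}
We show by induction that
\[
F_e(0)=\bar\imath_e,\qquad F_e'(0)=\bar a_e,\qquad F_e(1)=\bar\imath_e+\bar o_e.
\]
If this holds for the edges directly below $v$, then \eqref{eq:count} and the product rule give
\[
\Phi_v(0)=\bar a_v,\qquad\Phi_v'(0)=\bar\imath_v-\bar o_v,\qquad\Phi_v(1)=\bar\imath_v.
\]
Hence $m_v=\bar o_v$ and $h_v=\bar h$. Substituting in \eqref{eq:F} and comparing with \eqref{eq:edge} gives the three identities for the edge above $v$. At the root, Proposition~\ref{prop:transfer} yields $\mld(T)=m_r=\bar o_r$.
\end{proof}

\begin{example}[Two Branch Vertices]
\label{ex:fork}
Suppose $T$ has exactly two branch vertices, at distance $L$. The path on three vertices has two patterns, and two disjoint edges have one. So $\mld(T)=2+(L-1)=L+1$. In particular, the quartet tree of \cite{HJPS} has ML degree two. Parting $T$ at an edge between its branch vertices writes $I_T$ as a quasi-independence gluing of the ideals of two trees with one branch vertex each \cite[Theorem 4.4]{HJPS}. Thus the gluing of two ideals of ML degree one can have any ML degree greater than one.
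\end{example}

\begin{example}[Caterpillars]
\label{ex:caterpillar}
Suppose the branch vertices of $T$ induce a path on $k$ vertices. Then $K_\emptyset$ is a path on $2k-1$ vertices, and $\mld(T)$ is the $(2k-1)$st Fibonacci number. The first values are $1,2,5,13,34$. Paths have the fewest patterns among trees with a given number of vertices \cite{RSU}. So this Fibonacci number is the smallest ML degree of a tree with $k$ branch vertices.
\end{example}

\section{The Maximum Likelihood Degree of the Cycle}
\label{sec:cycles}

In this section we prove Theorem~\ref{thm:cycle} by reducing the likelihood equations to two equations in two unknowns. Let $n\geq4$ and read indices modulo $n$.

The patterns of $C_n$ correspond to the nonempty sets $S$ of pairwise nonadjacent vertices \cite[Section 5]{HJPS}. The coordinate $c_\cg(\{i-1,i,i+1\})$ records whether $i\in S$, and all other coordinates are constant. The indicator vectors of these sets include every $e_i$ and $e_1+e_3$, so their differences generate $\zz^n$. We must therefore count the solutions of \eqref{eq:likelihood} for $Z=\sum_{S}\prod_{i\in S}t_i$.

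We use the Bethe parameterization of the hard-core model. The fact that marginals on a single loop are mixtures governed by the eigenvalues of a transfer matrix is familiar from belief propagation \cite{Weiss}. For $x\in\cc^n$ put $d_i=1-x_i-x_{i+1}$ and
\[
t_i(x)=\frac{x_i(1-x_i)}{d_{i-1}d_i},\qquad\lambda=\prod_i\frac{1-x_i}{d_i},\qquad\lambda'=\prod_i\frac{-x_i}{d_i}.
\]
Let $\Omega_0$ be the open set where all $x_i(1-x_i)d_i$ are nonzero and $\lambda\neq\lambda'$. It is nonempty, as one sees near $x=0$.

\begin{lemma}
\label{lem:bethe}
On $\Omega_0$ we have
\[
Z=\lambda+\lambda'-1,\qquad t_i\frac{\partial Z}{\partial t_i}=\lambda x_i+\lambda'(1-x_i).
\]
Every nonempty fiber of $x\mapsto t(x)$ on $\Omega_0$ has exactly two points. In particular, the image is dense in $(\cc^*)^n$.
\end{lemma}

\begin{proof}
Let
\[
N_i=\begin{pmatrix}1&1\\t_i&0\end{pmatrix},\qquad R_i=\begin{pmatrix}d_{i-1}&d_{i-1}\\x_i&x_i-1\end{pmatrix}.
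\]
The cyclic product $N_iN_{i+1}\cdots N_{i-1}$ has trace $Z+1$ and lower right entry $t_i\,\partial Z/\partial t_i$. Multiplying out shows that
\[
N_iR_{i+1}=d_{i-1}^{-1}R_i\diag(1-x_i,-x_i).
\]
Since $\det R_i=-d_{i-1}\neq0$, the cyclic product equals $R_i\diag(\lambda,\lambda')R_i^{-1}$. Both formulas follow.

The point $t$ determines the eigenvalues $\lambda,\lambda'$ up to order. Once they are ordered, the second formula determines $x$. So a fiber has at most two points. The substitution $x_i\mapsto1-x_i$ fixes $t$ and exchanges $\lambda$ and $\lambda'$, so there are exactly two.
\end{proof}

For $u\in\cc^n$ define
\[
f(z)=\prod_i(z-u_i),\qquad g(z)=\prod_i(z-u_i-u_{i+1}),\qquad\theta(z)=\frac{f(z)}{z},
\]
and put
\[
H(a,b)=\frac{bf(a)-af(b)}{a-b},\qquad\Psi(a,b)=(a+b-1)\theta(a)-g(a+b).
\]
Let $Y\subset\cc^2$ be the curve $H=0$. On the coordinate axes $H$ equals $-f(0)$. So for generic $u$ the curve misses the axes, and $\Psi$ is regular on it. Away from the diagonal, $Y$ is defined by $\theta(a)=\theta(b)$.

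\begin{lemma}
\label{lem:twoUnknowns}
For generic $u$, the function $\Psi$ has exactly $2\mld(C_n)$ zeros on the open subset of $Y$ where $(a-b)(a+b-1)\theta(a)\neq0$, and they are simple.
\end{lemma}

\begin{proof}
Let $\Omega=\Omega_0\cap\{Z\neq0\}$. The complement of $t(\Omega)$ in $(\cc^*)^n$ has dimension less than $n$, so for generic $u$ it contains no solution of \eqref{eq:likelihood}. By Lemma~\ref{lem:bethe} and generic smoothness, the equations \eqref{eq:likelihood} define $2\mld(C_n)$ reduced points in $\Omega$.

Given such a point, put $a=\lambda'/Z$ and $b=\lambda/Z$. These are distinct and nonzero, and $a+b-1=1/Z$. The likelihood equations say that $u_i=bx_i+a(1-x_i)$, so
\begin{equation}
\label{eq:x}
x_i=\frac{u_i-a}{b-a},\qquad 1-x_i=\frac{b-u_i}{b-a},\qquad d_i=\frac{a+b-u_i-u_{i+1}}{b-a}.
\end{equation}
Hence $\lambda=f(b)/g(a+b)$ and $\lambda'=f(a)/g(a+b)$, which gives
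\begin{equation}
\label{eq:ab}
\theta(a)=\theta(b)=\frac{g(a+b)}{a+b-1}\neq0.
\end{equation}
Conversely, suppose that $ab(a-b)(a+b-1)\neq0$ and that \eqref{eq:ab} holds. Define $x$ by \eqref{eq:x}. Then $\lambda=b/(a+b-1)$ and $\lambda'=a/(a+b-1)$, so $Z=1/(a+b-1)$. Thus $x$ lies in $\Omega$ and solves \eqref{eq:likelihood}. The two constructions are inverse to each other. They divide only by units, so they identify the two solution schemes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Let $u$ be generic. The polynomial $H$ has degree $n$, and its leading form is $ab(a^{n-1}-b^{n-1})/(a-b)$. This form has $n$ distinct linear factors. So the projective closure of $Y$ is reduced and meets the line at infinity transversally in $n$ smooth points. We will see that $\Psi$ has a pole at each of them. It then vanishes identically on no component, and its number of zeros on $Y$, counted with multiplicity, is the sum of the pole orders.

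\emph{Step 1: the poles.} With $\sigma=\sum_iu_i$ we have
\[
\theta(z)=z^{n-1}-\sigma z^{n-2}+\cdots,\qquad g(z)=z^n-2\sigma z^{n-1}+\cdots.
\]
At the point $[a:b]=[1:0]$, the function $1/a$ is a local parameter and $b$ is bounded. The equation $\theta(b)=\theta(a)$ forces $b=O(a^{1-n})$. Hence $\Psi=(\sigma-1)a^{n-1}+O(a^{n-2})$, and the pole has order $n-1$. By symmetry the same holds at $[0:1]$.

The other $n-2$ points are $[1:\zeta]$ with $\zeta^{n-1}=1$ and $\zeta\neq1$. There $b=\zeta a+\kappa+O(1/a)$, and comparing the coefficients of $a^{n-2}$ in $\theta(a)=\theta(b)$ gives $\kappa=(1-\zeta)\sigma/(n-1)$. With $\eta=1+\zeta$ we obtain
\[
\Psi=\eta(1-\eta^{n-1})\,a^n+\bigl(\kappa-1-\eta\sigma-\eta^{n-1}(n\kappa-2\sigma)\bigr)a^{n-1}+O(a^{n-2}).
\]
The second coefficient is $-1$ plus a constant multiple of $\sigma$, so it is nonzero for generic $u$. Thus the pole has order $n-1$ if $\eta=0$ or $\eta^{n-1}=1$, and order $n$ otherwise.

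The case $\eta=0$ occurs once if $n$ is odd, and never if $n$ is even. If $\eta^{n-1}=1$, then $|\zeta|=|1+\zeta|=1$. So $\zeta$ is a primitive cube root of unity and $\eta$ is a primitive sixth root. This case occurs twice if $n\equiv1\pmod6$, and never otherwise. Let $\epsilon_2$ and $\epsilon_6$ be the indicators of $n\equiv1$ modulo $2$ and modulo $6$. The number of zeros of $\Psi$ on $Y$ is
\[
2(n-1)+n(n-2)-\epsilon_2-2\epsilon_6=n^2-2-\epsilon_2-2\epsilon_6.
\]

\emph{Step 2: the zeros excluded in Lemma~\ref{lem:twoUnknowns}.} There are none with $a+b=1$, because $g(1)\neq0$.

There are none with $a=b$. Indeed, suppose the $u_i$ are distinct and nonzero, and let $a$ be a root of $H(a,a)=af'(a)-f(a)$. Then $\theta(a)\neq0$. Replacing $u$ by $\varepsilon u$ replaces this root by $\varepsilon a$, and the value of $\Psi$ there by
\[
\varepsilon^{n-1}\bigl(\varepsilon(2f(a)-g(2a))-\theta(a)\bigr).
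\]
This vanishes for at most one $\varepsilon\neq0$. So the constructible set of those $u$ for which $\Psi$ has a zero on the diagonal is not dense.

At a zero with $\theta(a)=0$ we have $(a,b)=(u_i,u_j)$ and $g(u_i+u_j)=0$. For generic $u$ this means $j=i\pm1$, and all $2n$ such points are zeros of $\Psi$ on $Y$. At each of them the common value $\theta$ of $\theta(a)$ and $\theta(b)$ is a local parameter on $Y$, and
\[
\frac{d\Psi}{d\theta}=-1+u_i+u_j-g'(u_i+u_j)\left(\frac1{\theta'(u_i)}+\frac1{\theta'(u_j)}\right).
\]
The right side is $-1$ plus a function of $u$ that is homogeneous of degree one. It is therefore generically nonzero, and these $2n$ zeros are simple.

Lemma~\ref{lem:twoUnknowns} now gives $2\mld(C_n)=n^2-2n-2-\epsilon_2-2\epsilon_6$, as claimed.
\end{proof}

\begin{example}[Short Cycles]
For $n=4,\dots,8$ the ML degrees are $3,6,11,15,23$. The first value can be checked with the method of Section~\ref{sec:trees}. We have $Z+2=(1+t_1)(1+t_3)+(1+t_2)(1+t_4)$, and each product has law $\delta_0+\delta_1-2\cdot\one_\cc$. So $Z+2$ has law $\delta_0+2\delta_1+\delta_2-4\cdot\one_\cc$. This has mass zero and value $-3$ at the point $2$, so $\chi^\pm\{Z\neq0\}=3$.
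\end{example}

\section{Rational Estimators, Forbidden Subgraphs, and Future Directions}
\label{sec:one}

In this section we classify the graphs of ML degree one. We start with the graphs listed in Theorem~\ref{thm:one}, which include all paths.

\begin{proposition}
\label{prop:sufficient}
Complete graphs, complete graphs with one edge removed, and decorated spiders have ML degree one.
\end{proposition}

\begin{proof}
A complete graph has a single pattern. Suppose next that $ab$ is the only non-edge of a graph with vertex set $V$. A DAG linearly orders $V\setminus\{a,b\}$, and the vertices that have both $a$ and $b$ as parents form a final segment $S$. The sum defining $s_\cg$ telescopes to $e_V-e_{V\setminus S}$. These vectors are affinely independent, so the variety is a projective space and has ML degree one.

Now let $G$ be a decorated spider with legs $G_1,\dots,G_m$. Label each diamond leg by $h,v,a,b$, with $a$ and $b$ nonadjacent. By the observation after Lemma~\ref{lem:coordinates}, each diamond leg gives a four-cycle in $\Gamma_G$ on the nodes $ab,abh,abhv,abv$, and all other arcs are isolated. If a DAG uses $(h,ab)$, then $\pa(v)=abh$, and we may reverse the covered edge $h\to v$. So every pattern has a representative that uses none of the arcs $(h,ab)$. The remaining arcs form a forest. It suffices to show that the collider polynomial $Z$ of these representatives satisfies $\chi^\pm\{Z\neq0\}=1$.

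For a set $P$ of neighbors of $h$ in $G_j$, let $W_j(P)$ be the collider polynomial of the DAGs on $G_j$ with $\pa(h)=P$, omitting any variable at $h$. For a diamond leg put $t=t_{v,ab}$ and $t'=t_{v,abh}$. Acyclicity gives
\begin{gather*}
W_j(\emptyset)=W_j(a)=W_j(b)=1+t',\qquad W_j(v)=W_j(av)=W_j(bv)=1,\\
W_j(ab)=t',\qquad W_j(abv)=1+t.
\end{gather*}
For a leg of the second kind with $k=0$, every $W_j(P)$ equals one. If $k\geq1$, colliders may be placed at any set of nonconsecutive vertices among $v_1,\dots,v_k$, except that $v_1$ is excluded when $v_1\to h$. Hence $W_j(\emptyset)=y_k$ and $W_j(v_1)=y_{k-1}$ in the notation of Lemma~\ref{lem:path}, where $y_{-1}=y_0=1$ and $\tau_l$ is the sum of the variables at $v_{k-l}$.

In all cases,
\begin{equation}
\label{eq:leg}
\chi^\pm\{W_j(P)\neq0\text{ for all }P\}=1.
\end{equation}
For a diamond this set is $(\cc\setminus\{0,-1\})^2$, and for $k\geq1$ the claim is Lemma~\ref{lem:path}. Moreover, if $P$ is a clique, then every monomial of $W_j(P)$ occurs in $W_j(\emptyset)$. A DAG on $G$ is an arbitrary choice of a DAG on each leg, so
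\[
Z=\prod_jW_j(\emptyset)+\sum_Pt_{h,P}\prod_jW_j(P\cap V(G_j)).
\]
The sum is over the colliders $(h,P)$ other than the arcs $(h,ab)$. Since $m\geq2$, each polynomial $W_j(P)$ occurs as a factor somewhere in this expression. Applying Lemma~\ref{lem:linear} to the variables $t_{h,P}$ shows that $\chi^\pm\{Z\neq0\}$ is the product of the numbers \eqref{eq:leg}.
\end{proof}

We now turn to the obstructions. A \emph{double fork} is a path with at least one edge and two leaves attached to each end. The \emph{bull} is a triangle $xyz$ with leaves $x'$ and $y'$ attached to $x$ and $y$. Starting from the diamond on $a,b,x,y$ with non-edge $ab$, let $\Diamond_N$ be obtained by adding a vertex $w$ with neighborhood $N$. Let $\Diamond^+$ be obtained from the diamond by adding a vertex $h$ adjacent to $a,b,x,y$ and a leaf $w$ attached to $h$.

\begin{lemma}
\label{lem:six}
The bull and the graphs $\Diamond_a$, $\Diamond_{xy}$, $\Diamond_{axy}$, $\Diamond_{ax}$ and $\Diamond^+$ have ML degree at least two.
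\end{lemma}

\begin{proof}
The exponents of
\begin{equation}
\label{eq:doubleSquare}
(1+t_1)(1+t_2)+(1+t_3)(1+t_4)-1
\end{equation}
define the quasi-independence model of the double square, which has ML degree two \cite[Proposition 4.3]{CS}. In each case we use Lemma~\ref{lem:coordinates} to find a face affinely isomorphic to this configuration. When we give a vertex order, edges point from earlier to later vertices.

\emph{The bull.} All arcs are isolated. Forbid $(x,x'y)$ and $(y,y'x)$. The colliders $(x,x'z)$ and $(y,y'xz)$ both force $x\to y$. Every subset of these two occurs, by ordering the triangle as $z,x,y$ and orienting the leaf edges freely. The remaining two colliders are obtained by exchanging the roles of $x$ and $y$. So the collider polynomial of the face is \eqref{eq:doubleSquare}.

\emph{The graph $\Diamond_a$.} Forbid the isolated arc $(a,wxy)$ and the directed cut formed by the two arcs leaving the node $ab$. The four remaining arcs form a forest. The colliders $(a,wx)$ and $(y,abx)$ both force $x\to y$. Every subset of these two occurs, by using the order $x,a,b,y$ or $x,a,y,b$ and orienting $a-w$ freely. The other two colliders are symmetric, so we again obtain \eqref{eq:doubleSquare}.

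\emph{The graphs $\Diamond_{xy}$ and $\Diamond_{axy}$.} All colliders are at $x$ or $y$. No arc enters a node contained in $abw$. Forbid the arcs leaving all such nodes other than $ab$, and require $c_\cg(abxy)=1$. If $x\to y$ in a DAG on this face, then $\pa(x)$ is $ab$ or a clique, and $\pa(y)$ is $abx$ or $abwx$. The four possibilities are realized by the orders
\[
a,b,x,y,w;\qquad x,a,b,y,w;\qquad a,b,x,w,y;\qquad x,a,b,w,y.
\]
The corresponding vectors $s_\cg$ are $s_0$, $s_0+f_1$, $s_0+f_2$ and $s_0+f_1+f_2$, where
\[
s_0=e_{abxy}-e_{ab},\qquad f_1=-\partial(x,ab),\qquad f_2=\partial(y,abwx)-\partial(y,abx).
\]
The case $y\to x$ gives the same $s_0$ and symmetric vectors $f_3,f_4$. The coordinates $abwx$ and $abwy$, followed by $abx$ and $aby$, show that $f_1,\dots,f_4$ are linearly independent.

\emph{The graph $\Diamond_{ax}$.} Relabel this graph as a path $a-x-y-b$ together with a vertex $h$ adjacent to all four. The sets $\{(h,ay),(h,axy)\}$, $\{(h,xb),(h,xyb)\}$ and $\{(h,axyb)\}$ are directed cuts. Require that one of these five arcs is used. If $\pa(h)=ay$, then $h\to x$ is covered and can be reversed, and similarly if $\pa(h)=xb$. So we may assume that $\pa(h)$ is $axy$, $xyb$ or $axyb$. The DAG is then given by any orientation of the path in which no edge enters $\pa(h)$ from outside. The arcs used form a forest, and the collider polynomial is
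\[
t_{h,axyb}(1+t_{x,ay}+t_{y,xb})+t_{h,axy}(1+t_{x,ay})+t_{h,xyb}(1+t_{y,xb}).
\]
Dividing by $t_{h,axyb}$ gives \eqref{eq:doubleSquare}.

\emph{The graph $\Diamond^+$.} Require one of the isolated arcs $(h,wa)$, $(h,wx)$, $(h,wy)$. Forbid the directed cut formed by the arcs leaving the set of nodes $\{ab,abh\}$. On this face $h\to b$, so a collider at $x$ or $y$ has $a$, $b$ and $h$ among its parents. It must therefore be $(x,abhy)$ or $(y,abhx)$. These exclude each other. The first also excludes $x\to h$, and the second excludes $y\to h$. All other combinations occur: list the parents of $h$, then $h$, then the remaining vertices, ending with the vertex that is to be a collider, or with $b$ if there is none. The five arcs form a forest, and the collider polynomial is
\[
t_{h,wa}(1+t_{x,abhy}+t_{y,abhx})+t_{h,wy}(1+t_{x,abhy})+t_{h,wx}(1+t_{y,abhx}).
\]
Dividing by $t_{h,wa}$ gives \eqref{eq:doubleSquare}.
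\end{proof}

Together with Lemma~\ref{lem:induced}, the next result proves Theorem~\ref{thm:one}.

\begin{theorem}
\label{thm:oneFull}
For a connected graph $G$, these conditions are equivalent:
\begin{enumerate}
\item $\mld(G)=1$;
\item no induced subgraph of $G$ is a cycle of length at least four, a double fork, or one of the six graphs of Lemma~\ref{lem:six};
\item $G$ is a complete graph, a complete graph with one edge removed, or a decorated spider.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sufficient} shows that (3) implies (1). The graphs listed in (2) have ML degree at least two by Theorem~\ref{thm:cycle}, Example~\ref{ex:fork} and Lemma~\ref{lem:six}. So (1) implies (2) by Lemma~\ref{lem:induced}. Now assume (2). In particular, $G$ is chordal.

\emph{Step 1: diamonds.} Suppose $G$ contains an induced diamond with non-edge $ab$. Let $C$ be the set of common neighbors of $a$ and $b$. It has at least two elements, and it is a clique by chordality. Let $w\notin C\cup\{a,b\}$, and take distinct $x,y\in C$. The vertex $w$ is not adjacent to both $a$ and $b$. Up to symmetry, its set of neighbors in $abxy$ is therefore one of
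\[
\emptyset,\quad x,\quad a,\quad ax,\quad xy,\quad axy.
\]
The last four are forbidden. Hence $w$ is adjacent to neither $a$ nor $b$, and to at most one vertex of $C$.

If distinct $x,y\in C$ had neighbors $w,w'$ outside $C\cup\{a,b\}$, then $x,y,w',w$ would induce a four-cycle or $a,x,y,w,w'$ would induce a bull. So at most one vertex of $C$ has such a neighbor. If none does, then $G$ is a complete graph with one edge removed. Otherwise $|C|=2$, since $\Diamond^+$ is forbidden. We may thus assume that every induced diamond is a block of $G$ containing exactly one cut vertex, which has degree three in the diamond.

\emph{Step 2: the other blocks.} A block that is not complete contains an induced diamond. To see this, take nonadjacent vertices $a,b$ of the block with a common neighbor $x$, and a shortest path from $a$ to $b$ avoiding $x$. By chordality $x$ is adjacent to the whole path, so it forms a diamond with three consecutive vertices. Hence all blocks other than the diamonds are complete. A complete block with at least three vertices and two cut vertices would give an induced bull. So every block containing two cut vertices is a single edge.

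\emph{Step 3: hubs.} Call a cut vertex a \emph{hub} if it lies in a diamond or in at least three blocks. Suppose there were two hubs. By Step 2 they are joined by a path of bridges, and each has two nonadjacent neighbors off this path. This gives an induced double fork. So there is at most one hub.

If $G$ has no cut vertex, it is complete. Otherwise let $h$ be the hub, or any cut vertex if there is no hub. Every diamond contains $h$, and every other cut vertex lies in exactly two blocks, both complete. Following the blocks away from $h$ in any direction, we meet either a single diamond or a possibly empty sequence of edges ending in a complete block. Hence $G$ is a decorated spider.
\end{proof}

Our proof of Theorem~\ref{thm:tree} compares two recursions, and it does not attach an individual critical point to an individual pattern.

\begin{question}
Suppose the branch vertices of $T$ induce a subtree $K$. Is there a degeneration of the data under which the critical points of the likelihood function are naturally indexed by $\Pat(K_\emptyset)$?
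\end{question}

If every block of $G$ is complete, then all arcs of $\Gamma_G$ are isolated, just as for trees. Several colliders can now interact inside one block, however, and the recursion of Section~\ref{sec:trees} does not cover this.

\begin{problem}
Find a formula for $\mld(G)$ when every block of $G$ is a complete graph.
\end{problem}

\end{document}
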